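# Splitting Steepest Descent Can Need Linearly Many Neurons When Two Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting steepest descent (Liu, Wu and Wang, 2019) grows a neural network by locally optimal splits, with the aim of finding small architectures. We show that this local optimality gives no guarantee on size. For every $C^2$ activation whose graph does not lie on a conic, we construct a single two-neuron network with the following property. Any dataset can be padded with two input coordinates so that this network fits it exactly, while the run of the algorithm from a seed that ignores the new coordinates is unchanged. As a result, there are $N$ samples in $\mathbb R^3$ that two neurons fit and on which splitting needs $\Omega(N)$ parameters, at any depth. Shallow tanh and Gaussian networks need $\Omega(N/\log N)$ neurons just to halve the loss, where gradient boosting needs $O(1)$. The bounds extend to signed and higher-order splitting. For Gaussian neurons they hold even from the best single neuron, on a problem where no splitting-stable point lies in the way.

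## 1 Introduction

Growing a network from a small seed is an attractive way to choose its size, because neurons are added only when they are needed. Splitting steepest descent (S2D), due to Liu, Wu and Wang (2019), makes each addition optimal: among all infinitesimal ways to split a neuron, it takes the one that lowers the loss most. The method was proposed for learning lightweight architectures, so one may hope to turn this step-by-step optimality into a bound on the final size. If a few neurons fit the data, does S2D find a network that is not much larger?

We show that it need not, even when two fixed neurons fit the data exactly. In that situation S2D can use as many parameters, up to a constant factor, as it takes to memorize arbitrary labels. The reason is that the weight on an input coordinate with constant conditional mean and variance acts, to second order, as a weaker copy of the bias. The steepest direction therefore never uses that weight. Yet two such coordinates can store any labels in a form that two neurons can read.

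A run that gets stuck satisfies every size lower bound for a trivial reason, and our examples go beyond this. The padding preserves the whole run, including any successful one. For Gaussian neurons we prove that the stopping test is not met before the loss is zero. For exponential neurons we give a run that provably ends at a global minimum with linearly many neurons.

**Related Works** Wu et al. (2020) observed that S2D can stop at a suboptimal splitting-stable point. They introduced signed splitting (S3D) and showed, under additional conditions, that it reaches loss $\eta$ on $n$ samples in $\mathbb R^d$ within $O((n/(d\eta))^{3/2})$ splits. Stable points of split networks are also studied by Fukumizu and Amari (2000), Petzka and Sminchisescu (2021), and Ding, Li and Sun (2026). These results concern whether descent can continue. We know of no earlier lower bound comparing the size of a network grown by splitting with the smallest size possible. For pure greedy approximation, DeVore and Temlyakov (1996) designed a dictionary and a two-term target with squared error $\Omega(1/m)$ after $m$ steps. In our setting the neurons are standard, all weights are retrained, and the loss stays near its initial value.

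Two ingredients of the proof have precedents. Hiding a direction by matching conditional moments is familiar from inverse regression (Cook and Weisberg, 1991) and from statistical query bounds (Diakonikolas et al., 2017; Damian et al., 2024). Confining an algorithm to a subspace is a standard device in optimization lower bounds (Carmon et al., 2020). What we add is an exact two-neuron construction and a comparison with the bias. The comparison is needed because the hidden block of the splitting matrix does not vanish in general.

**Background: Splitting Matrices** We consider fully connected networks of any depth, with activation $\sigma\in C^2$, trainable biases and an affine output. A *shallow* network with $m\ge1$ neurons is
$$f(x)=c+\sum_{\ell=1}^m a_\ell\,\sigma(w_\ell^\top x+b_\ell).$$
The loss is $L=\mathbb E[(f(x)-y)^2]$, where $\mathbb E$ averages over the dataset. Write $\tilde x=(x,1)$. A first-layer neuron with parameter $\theta=(w,b)$ has the *splitting matrix*
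$$S=\mathbb E\big[g\,\sigma''(\theta^\top\tilde x)\,\tilde x\tilde x^\top\big],\tag{1}$$
where $g$ is the derivative of the sample loss with respect to the output of the neuron. For a deeper neuron, $x$ is replaced by the input of that neuron. The *splitting index* is $\lambda_{\min}(S)$.

S2D alternates parametric descent with splitting. A selected neuron with negative index is replaced by two half-weight copies at $\theta\pm\epsilon v_{\min}(S)$, which changes the loss by $\epsilon^2\lambda_{\min}(S)/2+o(\epsilon^2)$. We take the stopping test to be that no index is negative at the end of a parametric phase. S3D also splits along $v_{\max}(S)$ when $\lambda_{\max}(S)>0$, using negative weights.

## 2 Hiding Two Neurons from Steepest Descent

Section 2.1 constructs the padded data, and Section 2.2 shows that splitting never uses the padding. Section 2.3 derives the size bounds, and Section 2.4 treats higher orders. Proofs are in Appendix A.

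### 2.1 Disguising a Dataset

**Definition 2.1 (Disguise).** Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ and $k\ge2$. A *disguise of order $k$* is a dataset
$$\hat{\mathcal D}=\{((x_i,t_{ij}),\,y_i):\ i\le n,\ j\le K\},\qquad t_{ij}\in\mathbb R^2,$$
with the following properties:

- $\|t_{ij}\|\le 1/(2k)$ and $\sum_j t_{ij}=0$;
- $\sum_jP(t_{ij})$ is independent of $i$ for every polynomial $P$ of degree at most $k$;
- $\Sigma:=\frac1K\sum_jt_{ij}t_{ij}^\top$ is positive definite.

A first-layer neuron on $\hat{\mathcal D}$ has the form $\sigma(w^\top x+u^\top t+b)$. A network is *blind* if $u=0$ in all these neurons. We identify blind networks with networks on $\mathcal D$.

For example, let $\sigma(z)=e^{-z^2/2}$ and take the four points $\pm\frac14(\cos\alpha,\sin\alpha)$ and $\pm\frac14(-\sin\alpha,\cos\alpha)$. Their first two moments do not depend on $\alpha$. The function $\sigma(4t_1)+\sigma(4t_2)$ has the same value at all four points, and this value sweeps an interval as $\alpha$ varies. The angle can therefore encode a label. The next theorem achieves this without symmetry.

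**Theorem 2.2.** *Assume that no nonzero polynomial of degree at most $k$ vanishes on the graph of $\sigma$. There is a shallow two-neuron network $f_*(t)$, depending only on $\sigma$ and $k$, such that every dataset with labels in $[-1,1]$ has a disguise of order $k$ with $K=k(k+3)/2$ and*
$$f_*(t_{ij})=y_i\qquad\text{for all } i,j.$$

For $k=2$, the assumption is that the graph lies on no conic, and $K=5$. The assumption holds for every $k$ if $\sigma$ approaches a constant exponentially fast at $-\infty$ without reaching it. This covers softplus, sigmoid, tanh, GELU, SiLU, the Gaussian and the exponential.

### 2.2 Splitting on a Disguised Dataset

Hats denote quantities computed on $\hat{\mathcal D}$, with the weights $u$ listed last. We write $\nabla^2_{bb}L$ for the Hessian block of the first-layer biases, and $S_{bb}$ for the bias entry of $S$.

**Theorem 2.3.** *At any blind network of any depth,*
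$$\hat L=L,\qquad \nabla\hat L=\begin{pmatrix}\nabla L\\0\end{pmatrix},\qquad \nabla^2\hat L=\begin{pmatrix}\nabla^2L&0\\0&\nabla^2_{bb}L\otimes\Sigma\end{pmatrix}.$$
*Each first-layer neuron has*
$$\hat S=\begin{pmatrix}S&0\\0&S_{bb}\,\Sigma\end{pmatrix},$$
*and the other splitting matrices are unchanged. Every eigenvector of $\hat S$ or $\nabla^2\hat L$ for a negative smallest eigenvalue, or for a positive largest eigenvalue, has zero $u$-component.*

Call a procedure a *splitting method* if it uses the following moves, in any order.

- **Parametric moves.** These are gradient flow, steps along the most negative Hessian direction, and full-batch gradient steps. The gradient steps may use any step sizes, momentum, coordinatewise rescaling, weight decay, or clipping to intervals containing zero. A phase may be stopped at any time or run to a limit.
- **Splitting moves.** Any neurons are replaced by any number of off-springs with any real weights. The displacements may have any size, and lie in the span of the eigenvectors for $\lambda_{\min}<0$ and $\lambda_{\max}>0$.

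This class contains S2D and S3D with every rule for selecting neurons.

**Corollary 2.4.** *From a blind seed, a splitting method on $\hat{\mathcal D}$ produces only blind networks. With gradient descent or gradient flow, S2D and S3D make the same moves on $\hat{\mathcal D}$ as on $\mathcal D$.*

**Remark** Theorem 2.3 uses only $0\prec\Sigma\prec I$, so the new coordinates may be rescaled to have variance $0.99$. It also shows that a local minimum on $\mathcal D$ with positive definite Hessian remains one on $\hat{\mathcal D}$. The disguise does not turn such points into saddles. Finally, any prescribed one-neuron seed is blind after a suitable rotation of the data, and both gradient descent and splitting commute with rotations.

### 2.3 Lower Bounds on the Network Size

**Theorem 2.5.** *Assume that the graph of $\sigma$ lies on no conic. For every $n\ge2$ there are $5n$ samples in $\mathbb R^3$, with labels in $[-1,1]$ given exactly by $f_*$, for which the following holds. The constant $C$ depends only on $\sigma$.*

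*a) If a splitting method reaches zero loss from a blind seed, its network has at least $n$ parameters. A shallow network then has at least $(n-1)/3$ neurons.*

*b) If $\sigma$ is Lipschitz, every shallow network produced by such a method, with $m$ neurons and parameters bounded by $B\ge1$, satisfies*
$$L\ \ge\ 1-C\,\frac{m\log(nB)}{n}.$$
*For tanh, sigmoid and Gaussian activations, this holds with $\log n$ in place of $\log(nB)$ and no bound on the parameters.*

*c) Gradient boosting over a fixed bounded set of neurons reaches $L\le C/m$ with $m$ neurons.*

The zero function has loss at most $1$. For the three activations in part b), splitting thus needs $\Omega(n/\log n)$ neurons to reach loss $1/2$, while boosting needs a number independent of $n$. Part c) is the classical bound of Jones (1992) and Barron (1993), which applies because $f_*$ does not depend on $n$. Part a) has the order of memorization, since for non-polynomial $\sigma$ one neuron per sample can fit any labels (Pinkus, 1999).

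### 2.4 Splitting of Higher Order

One might try to recover the hidden directions from further terms of the Taylor expansion. For $\sigma\in C^k$, define the *splitting form of order $s$* of a first-layer neuron by
$$P_s(v)=\mathbb E\big[g\,\sigma^{(s)}(\theta^\top\tilde x)\,(v^\top\tilde x)^s\big],$$
so that $P_2(v)=v^\top Sv$.

**Theorem 2.6.** *Consider a blind network on a disguise of order $k$, and let $2\le s\le k$. If $\hat P_s$ attains a negative minimum or a positive maximum over the unit sphere at $(v,u)$, then $u=0$.*

Under the assumption of Theorem 2.2, Theorem 2.5 therefore extends to methods that split along the steepest directions of all orders up to $k$. The sample size becomes $k(k+3)n/2$, and the constants may depend on $k$. Two neurons still fit the data.

## 3 Examples

We now show that neither a poor seed nor a splitting-stable point is needed for the lower bound. All networks in this section are shallow.

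**RBF Neural Networks** Let $\sigma(z)=e^{-z^2/2}$, the activation in the first experiment of Liu, Wu and Wang. We first show that in one dimension, S2D generically has no nontrivial place to stop.

**Proposition 3.1.** *Fix distinct $x_1,\dots,x_n\in\mathbb R$. For almost every $y\in\mathbb R^n$, every nonconstant stationary RBF network with $L>0$, of any width, has a neuron with negative splitting index.*

**Theorem 3.2.** *There is a two-neuron RBF network $f_\circ$ such that, for all large $n$, some set of $5n$ samples in $\mathbb R^3$ labelled by $f_\circ$ has the following properties.*

*a) The one-neuron loss attains its global minimum $L_1>0$, and every minimizer is blind.*

*b) Start any splitting method at such a minimizer. With $m$ neurons, its loss is at least $(1-Cm\log n/n)\,L_1$, and is positive if $m<(n-1)/3$.*

*c) Every blind stationary network with $0<L\le L_1$ has a neuron with negative splitting index.*

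*Suppose also that each parametric phase ends at a stationary point without raising the loss, and that each split is small enough to lower it. Then S2D, started from the best single neuron, stops after finitely many splits with zero loss and at least $(n-1)/3$ neurons.*

Here one additional neuron would have been enough.

**Exponential Neural Networks** The last statement of Theorem 3.2 assumes that the parametric phases converge, as the original algorithm does. The next example needs no such assumption. Let $\sigma=\exp$ and omit the output bias. Restrict the output weights to $[0,R]$ and all other parameters to $[-R,R]$. Each parametric phase runs projected gradient descent with a small constant step to its limit. Each split is small enough to lower the loss and remain in the box.

**Theorem 3.3.** *There is a constant $R$ such that, for every $n$, some set of $5n$ samples in $\mathbb R^3$ is fit exactly by two neurons in the box and has the following property. From every blind seed in the box, S2D is well defined and stops after finitely many splits, with zero loss and at least $n/2$ neurons.*

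## 4 Conclusion

The optimality of each split cannot be upgraded to a bound in terms of the smallest network that fits the data. Signed weights, more off-springs, other selection rules and steepest directions of any fixed order do not change this. A search over all bounded neurons, as in gradient boosting, does give a bound at each fixed accuracy.

Our results are worst-case statements about full-batch methods started from blind or optimal seeds. They do not cover minibatch noise, generic random seeds, or randomly inserted neurons. How much randomness is needed to restore a size guarantee remains open.

## A Proofs

### A.1 Proofs of the Disguise Construction

**Lemma A.1.** *Let $h(\omega,p)$ be a $C^1$ function of a finite-dimensional parameter $\omega$ and of $p\in\mathbb R^2$. Let $\gamma$ be a $C^1$ curve with $\gamma'\ne0$, along which $h(\omega_0,\cdot)=0$ and $\nabla_ph(\omega_0,\cdot)\neq0$. Assume that no nonzero polynomial of degree at most $k$ vanishes on $\gamma$, and put $K=k(k+3)/2$.*

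*Then there are a compact neighborhood $\Omega$ of $\omega_0$, a point $\mu\in\mathbb R^2$, a scale $\tau>0$ and continuous maps $t_1,\dots,t_K:\Omega\to\mathbb R^2$ such that*
$$h(\omega,\mu+\tau t_j(\omega))=0,$$
*and the points $t_{ij}=t_j(\omega_i)$ satisfy Definition 2.1 for any $\omega_1,\dots,\omega_n\in\Omega$.*

*Proof.* Let $\pi(p)\in\mathbb R^K$ list the nonconstant monomials of degree at most $k$. The vectors $(\pi\circ\gamma)'(q)$ span $\mathbb R^K$, since otherwise a nonconstant polynomial of degree at most $k$ would be constant on $\gamma$. Choose $q_1,\dots,q_K$ for which they form a basis. Consider the $2K$ equations
$$h(\omega,p_j)=0\quad(j\le K),\qquad \sum_j\pi(p_j)=\sum_j\pi(\gamma(q_j)).$$
At $\omega_0$ they are solved by $p_j=\gamma(q_j)$.

Let $(\dot p_j)$ lie in the kernel of the Jacobian at this solution. The first group of equations gives $\dot p_j=\lambda_j\gamma'(q_j)$. The second gives $\sum_j\lambda_j(\pi\circ\gamma)'(q_j)=0$, so all $\lambda_j$ vanish. The implicit function theorem now yields continuous solutions $p_j(\omega)$ on a compact neighborhood $\Omega$. Their moments up to order $k$ do not depend on $\omega$.

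Let $\mu$ be their mean and set $t_j=(p_j-\mu)/\tau$, with $\tau$ so large that $\|t_j\|\le1/(2k)$ on $\Omega$. If $\Sigma$ were singular, a nonconstant affine function $A$ would vanish at every $\gamma(q_j)$. Then $(A^2\circ\gamma)'(q_j)=0$ for all $j$, contradicting the choice of a basis. ∎

**Proof of Theorem 2.2.** Choose $z_0$ with $\sigma'(z_0)\ne0$. For $\omega=(\delta,z,v)$ and $p=(p^1,p^2)$, define the $C^1$ function
$$h(\omega,p)=\frac{p^1}{\sigma'(z_0)}\int_0^1\sigma'(z+\lambda\delta p^1)\,d\lambda-\sigma(p^2)-v .$$
At $\omega_0=(0,z_0,0)$ it equals $p^1-\sigma(p^2)$, so Lemma A.1 applies with $\gamma(q)=(\sigma(q),q)$. Fix $\kappa>0$ such that $\Omega$ contains all $\omega$ with $|\delta|,|z-z_0|,|v|\le\kappa$. Multiplying $h=0$ by $\delta\sigma'(z_0)$ shows that each point $p=\mu+\tau t_j(\omega)$ satisfies
$$\sigma(z+\delta p^1)-\delta\sigma'(z_0)\,\sigma(p^2)=\sigma(z)+\delta\sigma'(z_0)\,v.\tag{2}$$
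Take $\omega_i=(\kappa,z_0,\kappa y_i)$ and
$$f_*(t)=\frac{\sigma(z_0+\kappa p^1)-\kappa\sigma'(z_0)\sigma(p^2)-\sigma(z_0)}{\kappa^2\sigma'(z_0)},\qquad p=\mu+\tau t.$$
By (2), $f_*(t_{ij})=y_i$. ∎

### A.2 Proofs of Blindness

**Proof of Theorem 2.3.** On sample $(i,j)$, the weight $u_\ell$ has the same effect as adding $u_\ell^\top t_{ij}$ to the bias $b_\ell$. A derivative in $u_\ell$ is therefore the corresponding derivative in $b_\ell$, multiplied by $t_{ij}$. At a blind network, all derivatives in the original parameters depend only on $i$. Averaging over $j$ sends $t_{ij}$ to $0$ and $t_{ij}t_{ij}^\top$ to $\Sigma$, which gives the gradient and the Hessian. The same averaging in (1) gives $\hat S$. Deeper neurons have the same inputs and the same $g$ as on $\mathcal D$.

In both $\hat S$ and $\nabla^2\hat L$, an eigenvalue of the lower block has the form $\varsigma\lambda$. Here $\varsigma\in(0,1)$ is an eigenvalue of $\Sigma$, and $\lambda$ is an eigenvalue of a principal submatrix of the upper block. Thus $\lambda$ lies between the extreme eigenvalues of the upper block. If $\varsigma\lambda<0$, then $\varsigma\lambda>\lambda$, so $\varsigma\lambda$ is not the smallest eigenvalue of the whole matrix. Likewise, a positive $\varsigma\lambda$ is not the largest. ∎

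If the output weight is counted as part of $\theta$, the splitting matrix gains a row whose $u$-entries are linear in $t$. These entries average to zero, so the conclusion is the same.

**Proof of Corollary 2.4.** By Theorem 2.3, each discrete move preserves $u=0$. The gradient field is locally Lipschitz and tangent to this subspace, so the flow preserves it too. The subspace is closed, so limits remain in it. Finally, S2D and S3D use only gradients, negative smallest eigenpairs and positive largest eigenpairs, and these agree on the two datasets. ∎

**Proof of Theorem 2.6.** Let $e$ be the unit vector of the bias, and put $\xi_j=u^\top t_{1j}$. Since moments up to order $k$ do not depend on $i$,
$$\hat P_s(v,u)=\frac1K\sum_jP_s(v+\xi_je).\tag{3}$$
Let $\|v\|^2+\|u\|^2=1$. The $\xi_j$ have mean zero and satisfy $|\xi_j|\le\|u\|/(2k)$. On this range, the second derivative of $\xi\mapsto\|v+\xi e\|^s$ is at most $s(s-1)(1+\frac1{2k})^{s-2}\le2k^2$. Taylor's formula gives
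$$\frac1K\sum_j\|v+\xi_je\|^s\le\|v\|^s+\frac{\|u\|^2}4\le1-\frac34\|u\|^2.$$

Let $\lambda$ be the minimum of $P_s$ on its unit sphere. If $\lambda\ge0$, then $\hat P_s\ge0$ by (3). If $\lambda<0$, then (3) and homogeneity give $\hat P_s(v,u)\ge\lambda(1-\frac34\|u\|^2)$. This exceeds $\lambda$ when $u\ne0$, whereas $\lambda$ is attained with $u=0$. For maxima, replace $P_s$ by $-P_s$. ∎

### A.3 Proofs of the Size Bounds

**Proof of Theorem 2.5.** We take $x_i=i/n$, choose labels, and apply Theorem 2.2 with $k=2$. By Corollary 2.4, it suffices to prove a) and b) for all networks on the one-dimensional dataset.

a) An architecture with $P<n$ parameters defines a $C^1$ map $\mathbb R^P\to\mathbb R^n$, whose image is a null set. There are countably many architectures, so a) holds for almost every $y$. In the shallow case, $P=3m+1$.

b) We may assume that $m\le n$ and that $B$ is an integer. Clip the outputs of a network to $[-1,1]$, which does not increase the loss. We claim that the clipped output vectors are within $1/n$, in the maximum norm, of a finite set $F_{m,B}\subset\mathbb R^n$ with
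$$\log|F_{m,B}|\le C_0\,m\log(nB).$$
For Lipschitz $\sigma$, the outputs are $O(mB)$-Lipschitz on the parameter cube $[-B,B]^{3m+1}$, so a grid proves the claim.

For the three special activations we remove $B$ by the substitution of Bartlett and Williamson (1996). With suitable positive $\alpha,\beta,\zeta$ depending on $(w,b)$,
$$\tanh(wx_i+b)=\frac{\beta\alpha^i-1}{\beta\alpha^i+1},\qquad e^{-(wx_i+b)^2/2}=\alpha^{i^2}\beta^i\zeta .$$
The sigmoid reduces to tanh. Compare each $f(x_i)$ with each level $l/n$, for integers $|l|\le n$. The outcomes determine the clipped outputs up to $1/n$. They are the signs of $M=n(2n+1)$ polynomials of degree $D=O(n^2)$ in $P\le4m+1\le M$ variables. Warren's bound states that such polynomials have at most $(8eDM/P)^P$ sign patterns, zeros included (Goldberg and Jerrum, 1995). This gives a set $F_{m,1}$ that serves for all parameter values.

Now let $\xi$ be uniform on $\{\pm1\}^n$. For fixed $\phi\in\mathbb R^n$, the expectation of $\exp(\phi^\top\xi-\|\phi\|^2/2)$ is at most $1$. By Markov's inequality,
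$$\Pr\big[\|\phi-\xi\|^2/n\le1-\eta\big]\le e^{-\eta n/2}.$$
Put $\eta_{m,B}=\frac2n\log(4m^2B^2|F_{m,B}|)$. Since $\sum_{m,B}1/(4m^2B^2)<1$, some $\xi$ satisfies $\|\phi-\xi\|^2/n>1-\eta_{m,B}$ for all $m$, $B$ and $\phi\in F_{m,B}$.

For any $y\in[-1,1]^n$ with $\|y-\xi\|_\infty\le1/n$, the triangle inequality then gives $L\ge1-\eta_{m,B}-10/n$. This proves b). These $y$ form a set of positive measure, so one of them also satisfies a).

c) For a constant $A$, the function $f_*$ is a convex combination of elements of
$$G=\{\pm A\}\cup\{\pm A\sigma(wx+u^\top t+b):\|(w,u,b)\|\le A\}.$$
All elements of $G$ are bounded on the data by a constant $A'$. Boosting sets $f_m=(1-\frac1m)f_{m-1}+\frac1m\psi$ with the best $\psi\in G$. Comparing with a random $\psi$ whose mean is $f_*$ gives
$$L(f_m)\le(1-\tfrac1m)^2L(f_{m-1})+A'^2/m^2.$$
By induction, $L(f_m)\le A'^2/m$. ∎

### A.4 Proofs of the Examples

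Sets and functions defined from polynomials and $\exp$ belong to an o-minimal structure (Wilkie, 1996). We use three standard consequences (van den Dries, 1998):

- A definable set of positive measure has an interior point.
- A definable family of nonempty sets over an open set has a selection that is $C^1$ on some open subset.
- A definable null subset of $\mathbb R$ is finite.

**Lemma A.2.** *For Gaussian or exponential activations on a fixed dataset, the stationary shallow networks of all widths take only finitely many loss values.*

*Proof.* Delete the neurons with $a_\ell=0$. The stationarity conditions for the remaining neurons involve the output weights only through the residual. If more than $n$ neurons remain, their output vectors are linearly dependent. Move the output weights along a dependency until one vanishes, and delete that neuron. This preserves the residual, and hence stationarity. Every stationary value therefore occurs at width at most $n$. At each width, the set of stationary values is definable and is null by Sard's theorem, so it is finite. ∎

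**Proof of Proposition 3.1.** The first step uses a differential equation satisfied by the neuron, in the spirit of the Earnshaw argument of Panigrahy et al. (2017).

*Step 1: a moment condition.* Let $r_i=f(x_i)-y_i$. Neurons with $aw=0$ are constant and can be absorbed into $c$. Each other neuron is a multiple of $\psi(x)=e^{\alpha x+\beta x^2}$, with $\alpha=-wb$ and $\beta=-w^2/2$. For this neuron, define
$$M_s(r)=\sum_ir_i\,x_i^s\,\psi(x_i).$$
Stationarity in $a$, $b$ and $w$ gives $M_0=M_1=M_2=0$. Since $\sigma''(z)=(z^2-1)\sigma(z)$, it follows that $S_{bb}=0$ and that $S_{wb}$ is a nonzero multiple of $M_3$. The splitting index is thus negative unless $M_3=0$.

A label vector that violates the proposition can therefore be written as
$$y=c\mathbf 1+\sum_{\ell=1}^mA_\ell\psi_\ell-r,\qquad m\ge1,\quad r\ne0,\quad r\perp\mathbf 1,$$
where functions are identified with their vectors of values. For each $\ell$, the first nonzero moment has an index $\nu_\ell\ge4$. This index exists by the Vandermonde determinant.

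*Step 2: a dimension count.* Suppose that these $y$ do not form a null set. Then, for some $m$ and $(\nu_\ell)$, we can choose $c,A_\ell,\alpha_\ell,\beta_\ell,r$ as $C^1$ functions of $y$ on an open set. Put
$$U=\operatorname{span}\{\psi_\ell\},\qquad T=U+xU+\mathbb R\mathbf 1,$$
with entrywise products. For each neuron, differentiating $M_s=0$ in a direction $\dot y$ gives
$$M_s(\dot r)+\dot\alpha\,M_{s+1}(r)+\dot\beta\,M_{s+2}(r)=0,\qquad s<\nu.\tag{4}$$

The cases $s=0,1$, together with $r\perp\mathbf 1$, give $\dot r\in T^\perp$. If $\dot r=0$, the cases $s=\nu-2$ and $s=\nu-1$ give $\dot\beta=\dot\alpha=0$, and hence $\dot y\in U+\mathbb R\mathbf 1$. So the derivative of $y\mapsto r$ has range in $T^\perp$ and kernel in $U+\mathbb R\mathbf 1\subset T$. By rank and nullity, $T=U+\mathbb R\mathbf 1$ and the range is all of $T^\perp$.

*Step 3: the contradiction.* A subspace that contains $\psi_1$ and is invariant under multiplication by $x$ is all of $\mathbb R^n$, again by the Vandermonde determinant. Since $0\ne r\perp T$, neither $U$ nor $T$ is invariant.

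Thus $U\subsetneq U+xU\subset U+\mathbb R\mathbf 1$, which forces $\mathbf 1\in U+xU$. Hence $x\in xU+x^2U$, and so $r\perp x$. This holds throughout the open set, so every $\dot r$ is orthogonal to $x$. By Step 2, $x\in T$. But then $xT=xU+\mathbb Rx\subset T$, a contradiction. ∎

**Proof of Theorem 3.2.** Use the construction of Theorem 2.2 with $k=2$ and $z_0=1$. Since $\sigma$ is analytic and not affine, we can choose $q_1,\dots,q_5$ so that, in addition, no three of the points are collinear. After shrinking $\Omega$ and $\kappa$, this holds uniformly on $\Omega$.

Let $x_i=i/n$ and $\varphi(x)=\sigma(1+\kappa x)$. Let $y^\circ$ range over the positive-measure set of labels found in the proof of Theorem 2.5b. For $0<\delta\le\kappa$, put
$$\rho=\delta\kappa\sigma'(1),\qquad \omega_i=(\delta,\,1+\kappa x_i,\,\kappa y_i^\circ),\qquad y_i=\varphi(x_i)+\rho y_i^\circ .$$
By (2), the disguise with $t_{ij}=t_j(\omega_i)$ is labelled exactly by
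$$f_\circ(x,t)=\sigma(1+\kappa x+\delta p^1)-\delta\sigma'(1)\sigma(p^2),\qquad p=\mu+\tau t.$$
The one-neuron network $\varphi$ has loss at most $\rho^2$.

*Step 1: good single neurons are close to $\varphi$.* Take any sequence of such datasets with $\delta\to0$ and $n\to\infty$, and networks $f=c+a\sigma(wx+u^\top t+b)$ with loss at most $\rho^2$. Since $\sigma$ is even, assume $w\ge0$. We claim that
$$(a,c,w,b,u)\to(1,0,\kappa,1,0).\tag{5}$$
It suffices to prove this along subsequences on which $c\to c_\infty\in[-\infty,\infty]$.

Choose a closed interval $I\subset(0,1)$ on which $\varphi\ne c_\infty$. We have $\mathbb E(f-\varphi)^2\le4\rho^2\to0$. By Markov's inequality, for each $x\in I$ we can choose indices $i$ such that $x_i\to x$ and $f(x_i,t_{ij})\to\varphi(x)$ for all $j$. With $z_{ij}=wx_i+u^\top t_{ij}+b$,
$$\log|f(x_i,t_{ij})-c|=\log|a|-z_{ij}^2/2.\tag{6}$$
The average of the right side over $j$ is $Q(x_i)$, where
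$$Q(x)=\log|a|-u^\top\Sigma u/2-(wx+b)^2/2.$$

If $c_\infty$ is infinite, then $-c\,(Q(x_i)-\log|c|)\to\varphi(x)$. Interpolation at three points shows that these quadratic polynomials converge coefficientwise. Then $\varphi$ would be quadratic on $I$, which is false.

So $c_\infty$ is finite. By the same interpolation, $Q$ converges to a quadratic $Q_\infty$ with $\varphi-c_\infty=\pm e^{Q_\infty}$ on $I$, and hence on $\mathbb C$. Since $\varphi$ takes every nonzero complex value, $c_\infty=0$. Thus $Q_\infty=-(1+\kappa x)^2/2$, which gives $w\to\kappa$ and $b\to1$.

By (6), $z_{ij}^2-z_{ij'}^2\to0$ for all $j,j'$. Three of the five numbers $z_{ij}$ have the same sign, and for these $|z_{ij}-z_{ij'}|^2\le|z_{ij}^2-z_{ij'}^2|$. The corresponding points $t_{ij}$ are uniformly non-collinear, so $u\to0$. Then $a\to1$, which proves (5).

*Step 2: the best single neuron is blind.* Along the same sequence, replace $u$ by $\lambda u$ with $\lambda\in[0,1]$. By Theorem 2.3, the derivative of the loss at $\lambda=0$ vanishes. The second derivative is
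$$2\,\mathbb E\Big[\big(a^2\sigma'(z)^2+(f-y)\,a\,\sigma''(z)\big)(u^\top t)^2\Big],$$
where $z$ is the preactivation. By (5), $f-y\to0$ uniformly in the sample and in $\lambda$, while $a^2\sigma'(z)^2$ stays bounded away from zero. So, far enough along the sequence, setting a nonzero $u$ to zero strictly lowers the loss.

The sequence was arbitrary. Hence we can fix $\delta$ so that, for all large $n$ and all $y^\circ$, the one-neuron sublevel set $\{L\le\rho^2\}$ is bounded, contains no constant network, and has this improvement property. The minimum $L_1\le\rho^2$ is therefore attained, and only at blind networks.

*Step 3: the remaining claims.* Choose $y^\circ$ so that $y$ avoids the null sets of Theorem 2.5a and Proposition 3.1. Then every blind network with $m<(n-1)/3$ has positive loss. In particular $L_1>0$, which completes a).

For a blind $f$ with $m$ neurons, $(f-\varphi)/\rho$ is a network with $m+1$ neurons. The bound proved for Theorem 2.5b gives
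$$L\ge\rho^2\big(1-C(m+1)\log n/n\big).$$
Together with Corollary 2.4 and $L_1\le\rho^2$, this proves b).

A network with $L\le L_1$ is nonconstant, so c) follows from Proposition 3.1 and Theorem 2.3. Under the final assumptions, the parametric phases end at strictly decreasing stationary values. By Lemma A.2 the run stops, and by c) it stops at zero loss. ∎

**Proof of Theorem 3.3.** We use two known results.

- *Descartes' rule.* A nonzero sum $\sum_lc_le^{\lambda_lx}$ with increasing $\lambda_l$ has at most as many real zeros, counted with multiplicity, as $(c_l)$ has sign changes. Its use below follows classical arguments for exponential sums (Braess, 1986).
- *Projected gradient descent.* For an analytic function on a box, this method with a small enough constant step is monotone and converges to a point satisfying the first-order conditions (Attouch et al., 2013).

Apply Lemma A.1 with $k=2$ to $h=e^{p^1}+e^{p^2}-2-v$ and $\gamma(q)=(q,\log(2-e^q))$, for $q<\log2$. This curve approaches a line exponentially fast without meeting it, so it lies on no conic. We obtain $\kappa>0$ such that all labels in $[2-\kappa,2+\kappa]$ can be disguised with the two-neuron network $e^{p^1}+e^{p^2}$.

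Put $Y(x)=\frac2n\sum_{l=1}^ne^{lx/n}$. Choose $x_1<\dots<x_n$ in $[0,\frac12]$ so small that $y_i=Y(x_i)\le2+\kappa$. Take $R>2+\kappa$ so large that the two-neuron network lies in the box. The run is blind by Corollary 2.4.

Consider the end of a parametric phase with residual $r\ne0$, and let $V(w)=\sum_ir_ie^{wx_i}$. Some output weight is positive, since otherwise $V<0$ and raising an output weight would lower the loss. No neuron has $a=b=R$, since then all $r_i>0$ and lowering $a$ would lower the loss. A neuron with $a>0$ can therefore change its amplitude $ae^b$ in both directions. This gives $V(w)=0$. If $|w|<R$, then also $V'(w)=0$.

Merge equal exponents to write $f=\sum_lA_le^{w_lx}$ with $A_l>0$. Suppose that $k_0$ exponents lie in $(-R,R)$ and $k_1$ equal $\pm R$. Let $Z$ count zeros with multiplicity. Then
$$2k_0+k_1\ \le\ Z(V)\ \le\ \#\{\text{sign changes of }r\}\ \le\ Z(f-Y)\ \le\ 2k_0+k_1 .$$
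The second and fourth inequalities are Descartes' rule. For the fourth, note that positive coefficients of $f-Y$ occur only at the $w_l$, and an exponent $\pm R$ is extreme.

Thus $V$ has exactly double zeros at the interior exponents, simple zeros at the boundary ones, and no others. In particular, it does not change sign in $(-R,R)$. Since
$$0<\|r\|^2=-\frac2n\sum_{l=1}^nV(l/n),$$
we have $V\le0$ on that interval. A neuron at a simple zero $\pm R$ could then lower the loss to first order by moving inward. So $k_1=0$.

Every neuron with $a>0$ now has $V''(w)<0$. Its splitting matrix on the original data is $\operatorname{diag}(S_{ww},0)$ with $S_{ww}<0$. A small split moves only $w$, stays in the box and lowers the loss. Moreover, the merged network is stationary without constraints. By Lemma A.2, the run reaches $r=0$ after finitely many splits, and then it stops.

At that point $f-Y$ has $n$ zeros. Either $f\equiv Y$, which requires $m\ge n$, or Descartes' rule gives $n\le2m$. ∎
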